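# The Limits of Admissible Potentials for Online Learning with Mistakes and Abstentions

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner with a budget of $k$ mistakes wants to abstain as rarely as possible. Zhang and Chaudhuri gave a generalized weighted majority algorithm for this task, driven by an *admissible potential function* of the unordered examples it has stored. We ask how well this algorithm can do when the potential is tailored to the hypothesis class.

If some deterministic learner needs at most $A$ abstentions, then some admissible potential, not necessarily efficient, achieves $(k+1)A$. Our main result is a matching lower bound. There are finite classes, in the realizable case, on which $A$ abstentions suffice but *every* admissible potential incurs at least $(k+1)(A-5\sqrt{kA})$. The competitive ratio of the framework is therefore exactly $k+1$. Even when five abstentions suffice, every admissible potential can be forced to incur $\Omega(k^{1/3})$.

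## 1 Introduction

A classifier that can say "Don't Know" ($\perp$) can trade costly errors for cheaper referrals. In the online version of this trade-off [SZB10], the learner may err at most $k$ times and is judged by how often it abstains.

Zhang and Chaudhuri [ZC16b] reduce the design of such learners to the design of potential functions. Their algorithm accepts any admissible potential, computes a horizon $T_0$ from it, and abstains at most $T_0$ times. Admissibility is a weak requirement, so one might hope that a good enough potential makes the algorithm optimal for any given class.

We show that this hope fails, and we measure by how much. We use their algorithm with an off-by-one error in its threshold corrected (Section 2.2). Our benchmark is a deterministic learner with $k$ mistakes and at most $A$ abstentions. All our lower bounds use finite classes and realizable sequences. The upper bounds also cover infinite classes and the nonrealizable case.

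First, the best admissible potential loses a factor of at most $k+1$, and this factor is attained as $A/k\to\infty$. No bound in terms of $A$ alone is possible. The reason is that an optimal learner must sometimes *retract*: having been willing to predict on a point, it must later abstain on it, although its mistake budget has not changed. The divisibility axiom lets an adversary make retraction impossible. The argument uses the fact that potentials ignore the order of the examples, and we show that the loss disappears without this restriction.

Second, for $A\ge3$ the best guarantee $T_0$ that the framework can certify is $\Theta((k+1)2^A)$ in the worst case.

Third, the tractable potentials that sum fixed weights over consistent hypotheses can be far worse than general ones. For each $k\geq3$ there are arbitrarily large classes $\mathcal H$ that need at most one abstention, on which every choice of weights incurs at least $\frac12|\mathcal H|^{1/(k+6)}-k-1$. Uniform weights already guarantee $O(k|\mathcal H|^{1/(k+1)})$ [ZC16b].

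**Related Work.** The case $k=0$ is the KWIK model [LLWS11], where it is familiar that counting hypotheses can overestimate the abstentions exponentially. [SZB10] introduces the mistake budget and a counting algorithm for finite classes. [ZC16a] gives an optimal but inefficient learner through the Extended Littlestone's Dimension. Our Lemmas 1 and 2 adapt its recurrence and its adversary for unions of singletons. Binomial potentials come from [CFHW96].

In the related framework of admissible relaxations for regret [RSS12], the value of the game is itself admissible, so nothing is lost. Our results show that the framework of [ZC16b] behaves differently. We know of no earlier lower bound that separates the performance of all its potentials from the optimum.

## 2 The Framework and Its Limits

### 2.1 Setting

In each round the learner sees $x\in\mathcal X$, outputs $-1$, $+1$ or $\perp$, and then sees the label $y\in\{-1,+1\}$. A round is *nontrivial* if the learner errs or abstains.

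A sequence or multiset of examples is *legal* if some $h\in\mathcal H$ errs on at most $l$ of them. The realizable case is $l=0$. Let $\mathrm{opt}=\mathrm{opt}(\mathcal H,l,k)$ be the least $A$ such that some deterministic learner makes at most $k$ mistakes and $A$ abstentions on every legal sequence.

We write $S+(x,y)$ for adding an example to $S$, and $\binom{N}{\le m}=\sum_{i=0}^m\binom Ni$.

### 2.2 Algorithmic Framework

**Algorithm 1 (Generalized Weighted Majority [ZC16b]).** The input is a budget $k$ and a family of potentials $\{\Phi_{c,T}\}$.

1. Let $T_0=\min\{T:\binom{T+1}{\le k+1}>\Phi_{0,T+1}(\emptyset)\}$. Write $\Phi(S)=\Phi_{|S|,T_0+1}(S)$ and $\theta(c,m)=\binom{T_0-c}{\le m}$.
2. Start with stored examples $S=\emptyset$ and budget $m=k$. Throughout, $c=|S|$.
3. On receiving $x$, predict a label $y$ with $\Phi(S+(x,-y))<\theta(c,m)$ if there is one. Otherwise abstain.
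4. After a nontrivial round, add the example to $S$. After a mistake, also decrease $m$ by one.

Our results hold for every deterministic rule for choosing $y$ when both labels qualify. We consider only potentials for which $T_0$ exists. Let $\mathrm{abs}(\Phi)$ be the largest number of abstentions of Algorithm 1 on a legal sequence.

The threshold is printed in [ZC16b] as $\binom{T_0-c}{\le m-1}$. That value is $0$ when $m=0$, which would make the algorithm abstain on every point. The threshold above is the one that yields the guarantee stated there.

### 2.3 Admissible Potential Functions

**Definition 1** ([ZC16b])**.** *For $0\le c\le T$, let $\Phi_{c,T}$ be a nonnegative function on multisets of $c$ examples. The family is* admissible *if every legal $S$ of size $c$ satisfies:*

1. *Lower bound: $\Phi_{c,T}(S)\ge1$.*
2. *Divisibility: if $c<T$, then for all $x$,*
$$\Phi_{c,T}(S)\ge\Phi_{c+1,T}(S+(x,-1))+\Phi_{c+1,T}(S+(x,+1)).$$

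The restriction to legal $S$ is implicit in the examples of [ZC16b]. Divisibility implies *monotonicity*: $\Phi(S')\le\Phi(S)$ whenever $S\subseteq S'$ and $S'$ is legal.

**Proposition 1** (the guarantee of [ZC16b])**.** *With an admissible potential and a legal sequence, Algorithm 1 maintains $\Phi(S)<\binom{T_0+1-c}{\le m+1}$. Hence $m\ge0$ and $c\le T_0$ at all times.*

*Proof.* The inequality holds initially, and step 3 preserves it after a mistake. An abstention lowers $\Phi(S)$ by at least $\theta(c,m)$, so Pascal's rule preserves it then too. The last claim follows from $\Phi(S)\ge1$. ∎

**Example 1: Weighted Counting Potentials.** Let $l=0$ and let $\mathcal H$ be finite. Given weights $w_h\ge1$, let $\Phi_{c,T}(S)$ be the total weight of the hypotheses in $\mathcal H$ consistent with $S$. This family is admissible. Unit weights give the binomial potential of [ZC16b] for $l=0$.

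**Example 2: The Residual Potential.** For legal $S$, let $\alpha_m(S)$ be the least number of abstentions that a deterministic learner can guarantee, with at most $m$ mistakes, on all sequences $\sigma$ such that $S+\sigma$ is legal. Put $\alpha_{-1}(S)=\infty$. This quantity does not increase as $m$ or $S$ grows.

Suppose $A=\mathrm{opt}=\alpha_k(\emptyset)$ is finite, and let $T_1=(k+1)(2^A+A+2)$. For $T\le T_1$, put $\Phi_{c,T}\equiv2^{T-c}$. For $T>T_1$, put $\Phi_{c,T}(S)=0$ if $S$ is illegal, and otherwise
$$\Phi_{c,T}(S)=\min\Big\{2^{\alpha_m(S)}\binom{T-c}{\le m}:\ 0\le m\le k,\ \alpha_m(S)\le A\Big\}.$$
The choice $m=k$ is always available in this minimum.

### 2.4 Performance Guarantees and Lower Bounds

**Theorem 1.** *For all $\mathcal H,l,k$ with $A=\mathrm{opt}<\infty$, the residual potential is admissible. It has $\mathrm{abs}(\Phi)\le(k+1)A$ and $T_0=(k+1)(2^A+A+2)$.*

**Theorem 2.** *Let $l=0$.*

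1. *For all $k,A\ge1$, there is a finite class with $\mathrm{opt}\le A$ on which every admissible potential has $\mathrm{abs}(\Phi)\ge(k+1)(A-5\sqrt{kA})$.*
2. *For all $k\ge1$, there is a finite class with $\mathrm{opt}\le5$ on which every admissible potential has $\mathrm{abs}(\Phi)\ge\lfloor(k/4)^{1/3}\rfloor$.*
3. *For all $k\ge0$ and $A\ge3$, there is a finite class with $\mathrm{opt}\le A$ on which every admissible potential has $T_0>(k+1)2^A/3$.*

Letting $A\to\infty$ in the first part determines the competitive ratio.

**Corollary 1.** *For every $k\ge1$, the supremum of $\min_\Phi\mathrm{abs}(\Phi)/\mathrm{opt}$, over all $\mathcal H$ and $l$ with $0<\mathrm{opt}<\infty$, equals $k+1$.*

**Weighted Counting.** For the potentials of Example 1, the ratio is unbounded already at $k=3$.

**Theorem 3.** *Let $l=0$, $k\ge3$ and $q\ge k+2$. There is a class of size $512q^{k+6}$ with $\mathrm{opt}\le1$ on which every weighted counting potential has*
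$$\mathrm{abs}(\Phi)\ge q-k-1\ge\tfrac12|\mathcal H|^{1/(k+6)}-k-1.$$

**Ordered Examples.** The first two parts of Theorem 2 depend on $S$ being unordered.

**Theorem 4.** *Suppose potentials may depend on the order in which examples were stored. Then whenever $\mathrm{opt}<\infty$, some admissible potential has $\mathrm{abs}(\Phi)=\mathrm{opt}$.*

## 3 Proofs

### 3.1 Upper Bounds

**Lemma 1.** *Let $S$ be legal with $\alpha=\alpha_m(S)<\infty$. For every $x$, at least one of the following holds.*

- *(P) For some $y$, either $S+(x,-y)$ is illegal or $\alpha_{m-1}(S+(x,-y))\le\alpha$.*
- *(Q) Every legal $S+(x,y)$ has $\alpha_m(S+(x,y))\le\alpha-1$.*

*Proof.* Give $x$ as the first point to a learner attaining $\alpha_m(S)$. If it predicts $y$, then (P) holds. If it abstains, then (Q) holds. ∎

We also use the inequality
$$\binom N{\le m}>2^A\binom N{\le m-1}\qquad\text{whenever }N\ge m(2^A+1).\tag{1}$$
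It holds because $\binom N{i+1}\ge2^A\binom Ni$ for all $i<m$.

*Proof of Theorem 1.* The lower bound in Definition 1 is clear, and so is divisibility for $T\le T_1$. Let $T>T_1$, let $m$ attain the minimum at $S$, and put $\alpha=\alpha_m(S)$ and $N=T-c$. In case (P), the two children have total potential at most
$$2^\alpha\binom{N-1}{\le m}+2^\alpha\binom{N-1}{\le m-1}=2^\alpha\binom N{\le m}.$$
In case (Q), each child has potential at most $2^{\alpha-1}\binom{N-1}{\le m}$. So the family is admissible.

No $T<T_1$ satisfies the horizon condition, since there $\Phi_{0,T+1}(\emptyset)=2^{T+1}$. By (1) with $m=k+1$, the value $T=T_1$ does. Thus $T_0=T_1$.

While $c\le(k+1)(A+1)$, inequality (1) applies with $N=T_0-c$. So for a child $S'=S+(x,y)$,
$$\Phi(S')<\theta(c,m)\iff S'\text{ is illegal or }\alpha_{m-1}(S')\le A.\tag{2}$$
For the forward direction, note that every term of the minimum with index at least $m$ is at least $\theta(c,m)$.

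Initially $\alpha_m(S)\le A$, and by (2) a mistake preserves this. If the algorithm abstains, then (2) rules out (P), so $\alpha_m(S)$ drops by at least one. There are therefore at most $A$ abstentions for each of the $k+1$ values of $m$. In particular, $c$ never leaves the range where (2) holds. ∎

*Proof of Theorem 4.* Fix a learner $L$ with at most $k$ mistakes and $A=\mathrm{opt}$ abstentions. For a legal sequence $S$, let $\mu(S)$ and $\alpha(S)$ be what remains of these two budgets after $L$ is run on $S$. In Example 2, replace the minimum by $2^{\alpha(S)}\binom{T-c}{\le\mu(S)}$. Admissibility and $T_0=T_1$ follow as above.

We claim that on the stored sequence, $L$ and Algorithm 1 err in the same rounds and abstain in the same rounds. Suppose this holds so far, so that $\mu(S)=m$ and $c\le k+A$.

If $L$ would abstain on $x$, every legal child has potential at least $\theta(c,m)$. Algorithm 1 then abstains or predicts the only legal label.

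If $L$ would predict $y$, then $\Phi(S+(x,-y))<\theta(c,m)$ by (1). The other child is below the threshold only if it is illegal. So Algorithm 1 predicts $y$ or predicts the only legal label.

This proves the claim, and hence $\mathrm{abs}(\Phi)\le A$. Proposition 1 gives the reverse inequality. ∎

### 3.2 Predictions the Algorithm Cannot Afford

From now on $l=0$. Each lower bound on abstentions is proved by contradiction, so fix $B\ge1$ and suppose
$$\mathrm{abs}(\Phi)<B.\tag{3}$$
Then $c<B+k$ at all times. Put $q=B+k+1$.

A state $(S,m)$ is *reachable* if it results from a legal sequence in which every round is nontrivial. The algorithm is deterministic, so the adversary knows its response to a point without presenting that point.

Call $S$ *$0$-deep* if it is legal. Call it *$j$-deep* if there are points $\xi_1,\dots,\xi_q$ such that
$$S+(\xi_1,-1)+\dots+(\xi_{i-1},-1)+(\xi_i,+1)$$
is $(j-1)$-deep for every $i\le q$.

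**Lemma 2.** *Assume (3), and let $(S,m)$ be reachable. If $S$ is $j$-deep, then $m\ge j$. Consequently, if $S+(x,y)$ is $m$-deep, the algorithm does not predict $-y$ on $x$.*

*Proof.* The case $j=0$ is Proposition 1. For $j\ge1$, present $\xi_1,\xi_2,\dots$ with label $-1$ until the algorithm predicts $-1$, and label that point $+1$. All these rounds are nontrivial, so this happens before the points run out. The resulting state is $(j-1)$-deep and has budget at most $m-1$. Now apply induction. ∎

### 3.3 The Witness Class

Fix integers $p,d\ge0$, and let $n$ be sufficiently large in terms of $k,p,d$. A hypothesis is a triple $(U,a,g)$. Here $U\subseteq[n]$ has size at most $k$, the *color* $a$ lies in $\{0,\dots,p\}$, and $g\in\{-1,+1\}^d$. There are three kinds of points.

| Point | Range | Label is $+1$ exactly when |
|---|---|---|
| $x_i$ | $i\in[n]$ | $i\in U$ |
| $z_{i,b}$ | $i\in[n],\ b\in[p]$ | $a=b$ and $i\notin U$ |
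| $e_j$ | $j\in[d]$ | $g_j=+1$ |

A negative label on $z_{i,b}$ is testimony from witness $i$ that the color is not $b$. The testimony is worthless if $i\in U$. A good learner ordinarily predicts $-1$ on $x_i$, but abstains there once it has relied heavily on witness $i$.

**Lemma 3.** *For every integer $\tau\ge1$, we have $\mathrm{opt}\le d+p+k(\tau-1)+p/\tau$.*

*Proof.* The learner abstains on the first occurrence of each $e_j$ and remembers its label. It keeps a set $K\subseteq U$, initially empty. For $i\in K$ it knows the labels of $x_i$ and $z_{i,b}$, and predicts them.

In its first phase, the learner also keeps a set of *excluded* colors. Each excluded color $b$ has a witness $i\notin K$ for which $z_{i,b}$ was labeled $-1$. On points with $i\notin K$, it acts as follows.

- On $z_{i,b}$ with $b$ not excluded, it abstains. If the label is $-1$, it excludes $b$ with witness $i$. Otherwise it learns that $a=b$, and the phase ends.
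- On $z_{i,b}$ with $b$ excluded by witness $i'$, it predicts $-1$. A mistake reveals that $a=b$, and hence that $i'\in U$. It then adds $i'$ to $K$, and the phase ends.
- On $x_i$, it abstains if $i$ is the witness of at least $\tau$ colors and it has not abstained on $x_i$ before. If the label is $+1$, it adds $i$ to $K$, and the phase ends.
- On any other $x_i$, it predicts $-1$. After a mistake, it adds $i$ to $K$ and reinstates the colors with witness $i$. There are at most $\tau-1$ of these.

At most $k(\tau-1)$ colors are reinstated in total, so there are at most $p+k(\tau-1)$ abstentions on $z$-points. Each abstention on an $x$-point accounts for $\tau$ colors of its own, which stay excluded for the rest of the phase. So there are at most $p/\tau$ of these.

During the phase, the number of mistakes equals $|K|$. When the phase ends, either $a$ is known and this still holds, or $a$ is unknown and the number of mistakes is $|K|-1$.

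Afterwards, the learner predicts on $x$- and $z$-points as if $U=K$, using color $0$ while $a$ is unknown. Each mistake reveals either the unknown color or a new element of $U$, which joins $K$. The total number of mistakes is therefore at most $|K|\le k$. ∎

**Lemma 4.** *If $d\ge3$, every admissible potential for the witness class has $T_0>(k+1)2^d/3$.*

*Proof.* Put $M=T_0+1-d$. As $n$ is large, we may assume $M\le n$. Consider the first $T_0+1$ points of $e_1,\dots,e_d,x_1,x_2,\dots$. By admissibility, $\Phi(\emptyset)$ is at least the number of legal labelings of these points.

If $M\le k$, all $2^{T_0+1}$ labelings are legal, which contradicts the definition of $T_0$. So $M\geq k+1$. Writing $F(j)=\binom M{\le j}$, we get
$$2^dF(k)<\binom{M+d}{\le k+1}=\sum_{i=0}^d\binom diF(k+1-i).$$

Let $R=F(k+1)/F(k)>1$. Partial sums of a log-concave sequence are log-concave, so $F(k+1-i)\le R^{1-i}F(k)$. Hence $2^d<R(1+1/R)^d$, that is,
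$$R>\Big(\frac{2R}{R+1}\Big)^d.$$

For $1<R\le4$, we have $(R+1)^3-8R^2=(R-1)(R^2-4R-1)<0$. This gives $(2R/(R+1))^3>R$, a contradiction. So $R>4$, and then $R>1.6^d\ge d$. It follows that $(1+1/R)^d<3$, and so $R>2^d/3$. Finally,
$$R\le1+\binom M{k+1}\Big/\binom Mk=\frac{M+1}{k+1}\le\frac{T_0}{k+1}.\qquad∎$$

A long horizon makes the threshold fall slowly. Since $\binom{N-1}{\le m}\ge(1-m/N)\binom N{\le m}$,
$$\theta(c+u,m)\ge\tfrac12\theta(c,m)\qquad\text{whenever }T_0-c-u\ge2um.\tag{4}$$

Call an index *fresh* if it does not occur in $S$. From here on, let $K=\{i:(x_i,+1)\in S\}$. A reachable state is *regular* if $|K|=k-m$ and all $z$-examples in $S$ are negative. A color $b\in[p]$ is *open* if every $z_{i,b}$ in $S$ has $i\in K$.

**Lemma 5.** *Assume (3). In a regular state, the algorithm:*

1. *does not predict $+1$ on any $x_i$ that is not in $S$;*
2. *abstains on every $e_j$ that is not in $S$;*
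3. *abstains on $z_{i,b}$ whenever $i\notin K$ and $b$ is open.*

*Proof.* Let $S'$ be $S$ with one more example. Suppose that for some $a$ and $g$, the hypothesis $(K\cup W,a,g)$ is consistent with $S'$ for every set $W$ of at most $m$ indices fresh for $S'$. Then $S'$ is $m$-deep, as fresh $x$-points show.

With $a=0$, this covers the added examples $(x_i,-1)$, $(e_j,\pm1)$ and $(z_{i,b},-1)$. With $a=b$, it covers $(z_{i,b},+1)$. Now apply Lemma 2. ∎

### 3.4 Proof of Theorem 2

**Part 1.** The claim is trivial if $A\le25k$, so assume $A>25k$. Take the witness class with
$$p=\lceil A-5\sqrt{kA}\rceil,\qquad d=k+\lceil\log_2p\rceil+4.$$
Lemma 3 with $\tau=\lceil\sqrt{p/k}\rceil$ gives
$$\mathrm{opt}\le d+p+2\sqrt{kp}\le A-3\sqrt{kA}+k+\log_2A+6\le A.$$
Lemma 4 gives $T_0>10(k+1)p$.

Assume (3) with $B=(k+1)p$. Suppose the state is regular, all colors are open, and $m\ge1$. This is true initially. We force at least $p$ abstentions and arrive at a state of the same kind with budget $m-1$.

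*Find a point on which the algorithm would predict.* Pick a fresh index $i$. If the algorithm would abstain on $x_i$, present $(x_i,-1)$ and pick again. By (3) and Lemma 5, we reach a state $S$ and a fresh $i$ on which it would predict $-1$. With $c=|S|$, this means
$$\Phi(S+(x_i,+1))<\theta(c,m).$$
Do not present $x_i$ yet.

*Halve the potential of this hypothetical state.* Take an unused point $e_j$, which exists because $d\ge k$. By divisibility, some label $s$ satisfies
$$\Phi(S+(x_i,+1)+(e_j,s))<\tfrac12\theta(c,m).$$

*Make the algorithm rely on witness $i$.* Present $(e_j,s),(z_{i,1},-1),\dots,(z_{i,p},-1)$. By Lemma 5, the algorithm abstains on all of them. Call the stored multiset $S'$.

*Discredit the witness.* The multiset $S'+(x_i,+1)$ is legal and contains $S+(x_i,+1)+(e_j,s)$. This is where order-independence is used. Since $c+p+1<B+k$ and $T_0>10(k+1)p$, inequality (4) applies with $u=p+1$. By monotonicity,
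$$\Phi(S'+(x_i,+1))<\tfrac12\theta(c,m)\le\theta(c+p+1,m).$$
So the algorithm cannot abstain on $x_i$, and by Lemma 5 it predicts $-1$. Present $(x_i,+1)$. The new state is regular with budget $m-1$. All colors are open again, because now $i\in K$.

After $k$ repetitions, present $(z_{i,1},-1),\dots,(z_{i,p},-1)$ for a fresh $i$. This forces $p$ more abstentions. The total is at least $(k+1)p=B$, contradicting (3).

**Part 2.** Take $p=1$ and $d=3$. Lemma 3 with $\tau=1$ gives $\mathrm{opt}\le5$, and Lemma 4 gives $T_0>8k/3$. We can no longer spend a new point $e_j$ on each repetition, so we make one point serve many.

Let $B=\lfloor(k/4)^{1/3}\rfloor$, which we may assume is positive, and let $r=2B$. Assume (3). Present fresh $x$-points, labeled $-1$ when the algorithm abstains and $+1$ otherwise, until the budget is $Br\le k$. By Lemma 5, all these rounds are nontrivial and the state stays regular.

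Call a state with budget at least $r$ *settled* if the algorithm errs in every round of every sequence of $r$ distinct fresh $x$-points labeled $+1$. If the current state is not settled, some such sequence begins with fewer than $r$ mistakes followed by an abstention. Play this beginning, with its last label changed to $-1$. By (3), this can happen at most $B-1$ times.

We therefore reach a settled regular state $(S,m)$ with $r\le m\le2B^2$ that contains only $x$-examples. Let $c=|S|$. For a set $J$ of $j$ fresh indices, where $1\le j\le r$, write $J^+=\{(x_i,+1):i\in J\}$. Because the state is settled,
$$\Phi(S+J^+)<\theta_j:=\theta(c+j-1,\,m-j+1).$$
By divisibility, there is a label $s(J)$ with
$$\Phi\big(S+J^++(e_1,s(J))\big)<\theta_j/2.\tag{5}$$

As $n$ is large, Ramsey's theorem gives a set $I$ of $r+B$ fresh indices on whose subsets $s(J)$ depends only on $|J|$. Write $s(J)=s_{|J|}$ there. Some label $s$ equals $s_j$ for at least $B$ values of $j\in[r]$.

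Present $(e_1,s)$, on which the algorithm abstains. Then, for $j=1,\dots,r$, add one index of $I$ to $K$ as follows.

- If $s_j\ne s$, present fresh $x$-points with indices in $I$. Label them $-1$ while the algorithm abstains, and label the first one on which it predicts $+1$.
- If $s_j=s$, take a fresh $i\in I$. Present $(z_{i,1},-1)$, which forces an abstention, and then $(x_i,+1)$.

We check that the algorithm errs on $x_i$ in the second case. Its stored examples together with $(x_i,+1)$ contain $S+J^++(e_1,s)$ for some $j$-element set $J\subseteq I$. Their potential is thus below $\theta_j/2$, by (5). The counter is $c+j-1+u$ for some $u<B$, and
$$T_0-(c+j-1+u)>\tfrac83k-(k+B)\ge k\ge4B^3\ge2um.$$
By (4), the current threshold is at least $\theta_j/2$. So the algorithm predicts, and by Lemma 5 it predicts $-1$.

After each step the state is regular and color $1$ is open. The set $I$ does not run out, because $r$ of its indices are labeled $+1$ and fewer than $B$ are labeled $-1$. The second case occurs at least $B$ times, contradicting (3).

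**Part 3.** Take $p=0$ and $d=A$. Apply Lemma 3 with $\tau=1$, and Lemma 4. ∎

### 3.5 Proof of Theorem 3

**The class.** Each point is a subset $E\subseteq\mathcal H$, and $h$ labels $E$ with $+1$ exactly when $h\in E$. Let $n=8q^3$ and $\Omega=[n]^3$. We use two nested families of subsets of $\Omega$.

- The first consists of *strips* $\{i\}\times[n]^2$, *columns* $\{(i,j)\}\times[n]$, and singletons.
- For the second, cut each set $[n]\times\{(j,j')\}$ into $4q$ *blocks* of size $2q^2$. Cut each block into two *halves*, and each half into $q$ *rows* of size $q$.

A block meets a strip in at most one element.

Take a complete $q$-ary tree of depth $k-3$, and put a disjoint copy of $\Omega$ at each leaf. Let $\mathcal H$ be the union of the copies, so that $|\mathcal H|=512q^{k+6}$. The points are the subsets listed above, in every copy, together with the union of the copies below each tree node. This family is closed under nonempty intersections.

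**One abstention suffices.** Give a tree node at depth $j$ height $k-j$. Give strips, blocks and halves height $2$, columns and rows height $1$, and singletons height $0$.

The learner keeps a set $V$ in the family that contains the target, starting with $\mathcal H$. On a point $E$, it predicts $+1$ if $V\subseteq E$. If $V$ is a block and $E$ is one of its halves, it abstains and replaces $V$ by the correct half. This happens at most once. Otherwise it predicts $-1$, and after a mistake it replaces $V$ by $V\cap E$, which has smaller height. So it makes at most $k$ mistakes.

**Every weighting fails.** Assume (3) with $B=q-k-1$. Descend the tree as in the proof of Lemma 2, forcing a mistake at each level. We reach a state, with counter $c$, whose consistent hypotheses form one copy of $\Omega$. Its budget is at most $3$. The state is $3$-deep, so the budget is exactly $3$.

In any reachable state, call a set of consistent hypotheses *heavy* if its weight is at least the current threshold. Among pairwise disjoint points, at most $B$ are heavy. Otherwise we could present $B$ of them with label $-1$. Both labels would carry weight at least the threshold each time, forcing $B$ abstentions.

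So at most $B$ strips are heavy. On any other strip the algorithm predicts, and by Lemma 2 it predicts $-1$. Hence each such strip is reachable with budget $2$. Likewise, all but $B$ of its columns are then reachable with budget $1$. In each of those columns, all but $B$ hypotheses have weight below
$$M:=\theta(c+2,1)=T_0-c-1.$$
Altogether, at most $3Bn^2$ hypotheses of $\Omega$ have weight at least $M$.

Proposition 1 gives $512q^9=|\Omega|<\binom{M+2}{\le4}\le(M+3)^4$. This implies $M\ge2q^2$.

There are $4qn^2>3Bn^2+B$ blocks. So some block is not heavy and contains only weights below $M$. The algorithm predicts $-1$ on it, again by Lemma 2. Label it $+1$, leaving budget $2$. Each half of this block has weight below
$$q^2M\le M^2/2\le\binom M{\le2}=\theta(c+1,2).$$
So the algorithm predicts when shown a half. But both labels lead to $2$-deep states, contradicting Lemma 2. ∎

## 4 Conclusions and Future Work

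The best choice of admissible potential brings generalized weighted majority within a factor $k+1$ of the optimal deterministic learner. In general it comes no closer unless potentials may see the order of the examples. Three questions remain.

1. For fixed $A\ge5$, the worst-case cost of the best potential lies between $\Omega(k^{1/3})$ and $O(k)$. What is its true order?
2. Our lower bounds take $l=0$. What is the competitive ratio for a given $l>0$?
3. For weighted counting on classes with $\mathrm{opt}\le1$ and fixed $k\ge3$, where does the best exponent of $|\mathcal H|$ lie between $1/(k+6)$ and $1/(k+1)$?
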